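\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}[1]{\langle#1\rangle}

\newtheorem{asm}{Assumption}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf
Frequentist Coverage of Kernel-Based Error Bounds\\ in Linear System Identification
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel-based identification returns error bounds together with the model. These bounds are justified for a system drawn from the prior, which gives probability zero to the systems of finite order. In this work, we determine their coverage for a fixed system, when the hyperparameters are tuned by marginal likelihood and the model order grows with the data. For the three standard stable kernels and every stable rational system with a nonzero pole, the unmodified bounds on the frequency response are proven to be asymptotically exact, at single frequencies and over all frequencies at once. Enlarged by any factor above one, the $\mathcal H_\infty$ bound holds uniformly over infinite-dimensional classes of systems. The element-wise bounds behave differently: beyond an explicit lag, they obey a zero-one law that is decided by the dominant poles. With the tuned/correlated kernel and a single pole above 0.47, the coverage of the 90\% bounds at these lags tends to zero, even under a worst-case or fully Bayesian treatment of the hyperparameters. A computable correction is shown to restore coverage at every lag.
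\end{abstract}

\section{Introduction}
Robust control needs a model and a set around it that contains the plant. Classical identification supplies such sets through asymptotic theory. For example, a least-squares model with $n$ impulse response coefficients has a frequency response variance of about $n\sigma^2/(N\phi_u(\omega))$, where $N$ is the data length, $\sigma^2$ the noise variance, and $\phi_u$ the input spectrum \cite{LY85}. This theory leaves out the bias and the effect of choosing the order from the data.

The kernel-based method \cite{PD10,COL12,book} replaces order selection by a Gaussian prior whose scale and decay rate are tuned by marginal likelihood, an idea already present in stochastic embedding \cite{GGN92}. The posterior then provides error bounds that are meant to account for both bias and variance. Whether they contain a given plant with the stated probability is a separate question. Yin and Smith \cite{YS23} showed by simulation that the element-wise bounds can miss second-order systems far too often. They attributed this to poorly determined hyperparameters and, building on \cite{CLH22}, proposed to maximize the posterior variance over a credible set of hyperparameters.

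Existing guarantees do not settle the question. The theorem in \cite{YS23}, the fully Bayesian bounds in \cite{RPPC15,PL23}, and the bounds in \cite{PCC18,BCSP22} treat the system as random. Bounds for a fixed system need information on its norm or decay rate \cite{FST21,PS22,TBPR17}. The analyses of the tuned estimator in \cite{MCL18,JWH25} keep the order fixed, so that the influence of the prior vanishes to first order. In statistics, it is known that infinite-dimensional credible sets need not be confidence sets \cite{F99}. For empirical Bayes methods in the white noise model, coverage has been proven for $l_2$-balls inflated by a large constant or a logarithmic factor \cite{SVZ15,HS21}. The closest of these works is \cite{HS21}, which treats a diagonal prior with exponentially decaying variances and one hyperparameter. Exact coverage has been obtained for other priors, with credible sets built from weak or multiscale norms \cite{CN14,R17}. Sharp hyperparameter asymptotics for an analytic kernel were recently derived in \cite{QBL26}, for data generated by the prior.

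In this work, we analyze the standard procedure for a fixed system, with colored inputs and no restriction on the hyperparameter search. There are three findings.
\begin{enumerate}
\item Certainty equivalence is correct in the frequency domain. For every stable rational system with a nonzero pole, the plug-in bounds in weighted $\mathcal H_\infty$, $\mathcal H_2$, and $l_1$ norms have asymptotically exact coverage with no inflation (Theorem~\ref{thm:1}). With arbitrarily small inflation, the $\mathcal H_\infty$ bound is also uniformly valid (Theorem~\ref{thm:2}).
\item It can fail for individual coefficients. We find the limit of the standardized error in closed form (Theorem~\ref{thm:3}). The failure persists when the hyperparameters are sharply determined, so accounting for their uncertainty does not remove it (Corollary~\ref{cor:1}).
\item A correction computed from the data makes the element-wise bounds valid at all lags (Theorem~\ref{thm:4}).
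\end{enumerate}
To our knowledge, these are the first coverage theorems for a fixed system under this procedure in the regime where regularization remains active. The main step is to show that the true error and a draw of the posterior error are both close in $l_1$ to the error of a least-squares estimator whose order is chosen by an oracle.

\textit{Notation.} Vectors are indexed from zero, $\mathbf 1_l$ is the $l$-th unit vector, and $\norm{x}_P^2=x^\top Px$. We write $\ell=\ln N$ and $\chi_\omega=(\ee^{\ii\omega l})_l$, so that $\chi_\omega^*h$ is the frequency response of $h$. The constants $C\geq1$ and $\gamma\in(0,1)$ do not depend on $N$ and may increase from line to line. The relation $x\lesssim y$ means $x\leq Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$, in the semidefinite order for matrices. Limits are taken as $N\to\infty$, and $O_P$, $o_P$ denote orders in probability.

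\section{Kernel-Based Identification of a Fixed System}

\subsection{Problem Statement}
The data are generated by
\begin{equation}
y_t=\sum_{l\geq0}g_lu_{t-l}+v_t,\quad t=1,\dots,N,
\end{equation}
where $g$ is a deterministic impulse response, the $v_t$ are independent $\mathcal N(0,\sigma^2)$ with known $\sigma$, and the input is deterministic and zero for $t\leq0$. The model has $n=n_N$ coefficients. Let $\mathbf g=(g_l)_{l<n}$, $\Phi=[u_{t-l}]\in\mathbb R^{N\times n}$, and $R=\Phi^\top\Phi/N$. The following is assumed throughout.

\begin{asm}
The order satisfies $n/\ell\to\infty$ and $n\leq N^{1-\nu}$ for some $\nu\in(0,1)$. Moreover, $R\asymp I$, and there is an exponentially decaying autocorrelation $r_u$ with spectrum $\phi_u>0$ such that $\epsilon_N:=\max_{i,j}|R_{i,j}-r_u(i-j)|=o(1/\ell)$.
\end{asm}

The input conditions hold, for example, for almost every realization of a Gaussian ARMA process with positive spectrum if $n\leq N^{1/3}$, since then $n\epsilon_N\to0$.

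Two classes of systems are considered. The class $\mathcal R$ consists of all stable rational systems with a nonzero pole. For $g\in\mathcal R$, let $\rho$ be the largest pole modulus and $m+1$ the largest multiplicity among the poles of that modulus. The poles $\rho\ee^{\ii\omega_j}$ with this multiplicity are called dominant. By partial fractions, as $l\to\infty$,
\begin{equation}
g_l=(l+1)^m\rho^l\left(A_l+o(1)\right),\quad A_l=\sum\nolimits_jb_j\ee^{\ii\omega_jl},
\label{eqn:pf}
\end{equation}
with $b_j\neq0$. The response reaches the noise level at the lag
\begin{equation}
L=\max\left\{l:\sqrt N\,l^m\rho^l\geq\sigma\right\}=\frac{(1+o(1))\ln N}{2\ln(1/\rho)}.
\label{eqn:L}
\end{equation}

For the second class, let $\bar g_k=(\sum_{l\geq k}g_l^2)^{1/2}$. Given $M\geq1$ and $0<\underline\rho\leq\bar\rho<1$, the class $\mathcal G$ is defined by
\begin{equation}
\bar g_0\leq M,\quad \bar g_k\geq\underline\rho^{\,k}/M,\quad \bar g_{k+j}\leq M\bar\rho^{\,j}\bar g_k
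\label{eqn:G}
\end{equation}
for all $j,k\geq0$. The last condition is a geometric version of the polished tail condition of \cite{SVZ15}. Each $g\in\mathcal R$ lies in some $\mathcal G$, because \eqref{eqn:pf} and the invertibility of Vandermonde matrices give $\bar g_k\asymp(k+1)^m\rho^k$. These classes also contain irrational systems, such as $g_l=\rho^l(l+1)^{-3/2}$. None of these parameters is known to the estimator.

Uniformly on $\mathcal G$, we have $\sqrt N\sum_{l\geq n}|g_l|\to0$. Dropping the coefficients with $l\geq n$ therefore changes the law of the data by $o(1)$ in total variation, and the estimation error by $o(N^{-1/2})$ in $l_1$. So all proofs can take $\mathbf y=\Phi\mathbf g+\mathbf v$.

\subsection{The Estimator and Its Posterior Bounds}
Under the prior $\mathcal N(\mathbf 0,K(\eta))$, the posterior has covariance and mean
\begin{equation}
\Sigma=\left(\sigma^{-2}\Phi^\top\Phi+K^{-1}\right)^{-1},\quad
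\hat{\mathbf g}=\sigma^{-2}\Sigma\Phi^\top\mathbf y.
\end{equation}
The plug-in method evaluates them at a global maximizer $\hat\eta$ of the marginal likelihood, which is the density of $\mathcal N(\mathbf 0,\Phi K(\eta)\Phi^\top+\sigma^2I)$ at $\mathbf y$. We write $\hat g$ for this estimate, extended by zeros.

Fix $\delta\in(0,1)$ and let $\mu_\delta$ be the $(1-\delta/2)$-quantile of $\mathcal N(0,1)$. The \textit{element-wise bound} is
\begin{equation}
|\hat g_l-g_l|\leq\mu_\delta\sqrt{\Sigma_{l,l}(\hat\eta)}.
\label{eqn:ewb}
\end{equation}
For a seminorm $\norm{\cdot}$, the \textit{norm bound} is
\begin{equation}
\norm{\hat g-g}\leq\hat r_\delta,
\label{eqn:nb}
\end{equation}
where $\hat r_\delta$ is the $(1-\delta)$-quantile of $\norm{h}$ for $h\sim\mathcal N(\mathbf 0,\Sigma(\hat\eta))$, given the data. The main case is
\begin{equation}
\norm{h}_{W,\infty}=\sup_{0\leq\omega\leq\pi}W(\omega)\,|\chi_\omega^*h|,
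\end{equation}
where the weight $W$ is bounded, nonnegative, and not identically zero. The choice $W=1$ gives the $\mathcal H_\infty$-norm, and the indicator of one frequency gives a disc in the Nyquist plane. With $\hat\sigma_G^2(\omega)=\chi_\omega^*\Sigma(\hat\eta)\chi_\omega$, the choice $W=1/\hat\sigma_G$ gives a band proportional to the posterior standard deviation.

\subsection{Kernel Structure and Hyperparameters}
The results hold for the diagonal (DI), tuned/correlated (TC), and stable spline (SS) kernels. Each is an exponentially modulated stationary kernel \cite{C18}:
\begin{equation}
K_{i,j}(\eta)=c\,a^{i+j}(T_a)_{i,j},\quad \eta=(c,a)\in[0,\infty)\times[0,1].
\end{equation}
Here $T_a$ is a Toeplitz matrix with unit diagonal and spectral density $f_a$:
\begin{enumerate}
\item DI: $T_a=I$ and $f_a=1$;
\item TC: $(T_a)_{i,j}=a^{|i-j|}$ and $f_a(\omega)=(1-a^2)/|1-a\ee^{\ii\omega}|^2$;
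\item SS: $(T_a)_{i,j}=\frac32b^{|i-j|}-\frac12a^{|i-j|}$ with $b=a^{1/3}$, and
$$f_a(\omega)=\frac{(1-b^2)^3(1+b^2+b\cos\omega)}{|1-b\ee^{\ii\omega}|^2\,|1-a\ee^{\ii\omega}|^2}.$$
\end{enumerate}
The decay parameter of \cite{YS23} is $\lambda=a^2$ for DI and TC. For SS it is $\lambda=a^{2/3}$, and the scale differs by a factor of 3.

Let $\underline f_a\leq1\leq\bar f_a$ be the extreme values of $f_a$. The formulas above, with $|1-a\ee^{\ii\omega}|\leq3|1-b\ee^{\ii\omega}|$ for SS, give
\begin{equation}
|1-a\ee^{\ii\omega}|^4f_a(\omega)\lesssim\underline f_a,\qquad \bar f_a\lesssim(1-a)^{-4}\underline f_a,
\label{eqn:f}
\end{equation}
uniformly in $0<a<1$. In particular, $T_a\asymp I$ if $a\leq1-1/C$.

We use two standard facts about a symmetric Toeplitz matrix $T$ with density $f\asymp1$ and $|T_{i,j}|\lesssim\gamma^{|i-j|}$. The first is \cite{J90}
\begin{equation}
|(T^{-1})_{i,j}|\lesssim\gamma^{|i-j|}.
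\label{eqn:T1}
\end{equation}
Indeed, for small $t>0$, conjugation by $\text{diag}(\ee^{\pm tl})$ changes $T$ by less than $\frac12\min f$ in norm, so the conjugate has a bounded inverse. The second is that if $\varphi$ is Lipschitz on $[0,1]$, and $h_l=\varphi(l/L)\ee^{\ii\omega l}$ for $l<L$ and $h_l=0$ otherwise, then
\begin{equation}
\norm{T^{-1}h-h/f(\omega)}_2\lesssim\norm{Th-f(\omega)h}_2\lesssim1.
\label{eqn:T2}
\end{equation}
This holds because a shift by $j$ changes the zero-padded sequence $\varphi(l/L)$ by $O(|j|)$ in $l_2$.

\section{Coverage with Estimated Hyperparameters}

\subsection{Pitfalls with the Bayesian Justification}
Under any nondegenerate prior above, every Hankel determinant of the impulse response is almost surely nonzero. The finite-order systems thus form a null set, and for them there are no true hyperparameters to estimate. The scaling factor in \cite[Theorem~1]{YS23} also contains a term of order $\sqrt N$, so that bound does not shrink at a fixed lag. The simulations in \cite{YS23} use the factor $\mu_\delta$ instead. To assess the bounds as they are used, we need to know where the marginal likelihood places $\hat\eta$ for a fixed system, and what the estimator does there.

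\subsection{Reduction to an Oracle Least-Squares Estimator}
\label{sec:3b}
All quantities are expressed in units of $\sigma/\sqrt N$. Let
\begin{gather*}
\theta=\sqrt N\mathbf g/\sigma,\qquad \xi=\Phi^\top\mathbf v/(\sigma\sqrt N)\sim\mathcal N(\mathbf 0,R),\\
s_l=d_l^2=Nca^{2l}/\sigma^2,\qquad D=\text{diag}(d_l),\\
S=DT_aD,\qquad \Gamma=(R+S^{-1})^{-1}=N\Sigma/\sigma^2.
\end{gather*}
The normalized estimate and error are
\begin{equation}
\hat\theta=\Gamma(R\theta+\xi),\qquad e=\hat\theta-\theta=\Gamma\xi-\Gamma S^{-1}\theta.
\label{eqn:e}
\end{equation}
Up to a term free of $\eta$, minus twice the log marginal likelihood is $F=\Lambda+\min_\vartheta Q(\vartheta)$, where $\Lambda=\ln\det(I+RS)$ and
\begin{equation}
Q(\vartheta)=\norm{\vartheta-\theta}_R^2+\norm{\vartheta}_{S^{-1}}^2-2\xi^\top(\vartheta-\theta).
\end{equation}
The minimizer of $Q$ is $\hat\theta$. The first lemma locates the cutoff $k(\eta)=\min\{l\geq0:s_l\leq1\}$.

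\begin{lm}
Fix a class $\mathcal G$. There is an event, determined by $\xi$ and with probability tending to one, on which the following holds for large $N$ and all $g\in\mathcal G$. The function $F$ attains its minimum, and every $\eta$ with $F(\eta)<\min F+\ell$ satisfies
\begin{equation}
\tfrac1C\leq a\leq1-\tfrac1C,\quad k(\eta)\asymp\ell,\quad\sum_{l<n}\frac{\theta_l^2}{1+s_l}\lesssim\ell.
\label{eqn:glob}
\end{equation}
Bounds of the form \eqref{eqn:glob} imply $F(\eta)=\sum_{l<n}\ln(1+s_l)+O(\ell)$.
\label{lm:1}
\end{lm}
\begin{proof}
See Appendix~\ref{sec:ap1}.
\end{proof}

For an integer $k$, let $J=J_k$ be the inverse of the leading $k\times k$ block of $R$, padded with zeros. Then $\zeta=\zeta^{(k)}=J\xi$ is the noise-induced error of the least-squares estimator of order $k$. The vector $\xi^\perp=\xi-R\zeta$ vanishes for $l<k$. Write $\theta=\theta^-+\theta^+$ for the split into lags $l<k$ and $l\geq k$, and let $\br l=1+|l-k|$. The next lemma is deterministic, so it can be applied at a data-dependent $\eta$.

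\begin{lm}
Let $1/C\leq a\leq1-1/C$, $k\lesssim\ell$, and $s_k\asymp1$, and fix $\gamma_0\in(0,1)$. Let $\theta,\xi\in\mathbb R^n$ be any vectors and $X$ a number such that $|\zeta_l|+|\xi_l^\perp|\leq X\br l$ for all $l$, $|\theta_l|\leq X\br ld_l$ for $l<k$, and $|\theta_l|\leq X\gamma_0^{l-k}$ for $l\geq k$. Then, for large $N$, the vectors in \eqref{eqn:e} satisfy
\begin{align}
\norm{\hat\theta-\theta^--\zeta}_{\Gamma^{-1}}&\lesssim X,\label{eqn:la}\\
|\hat\theta_l|&\lesssim X\gamma^{l-k}d_l,&&l\geq k,\label{eqn:lb}\\
|e_l-\zeta_l|&\lesssim X(\gamma^{k-l}+\epsilon_N),&&l<k,\label{eqn:lc}\\
\norm{e-\zeta}_1&\lesssim X.\label{eqn:ld}
\end{align}
\label{lm:2}
\end{lm}
\begin{proof}
See Appendix~\ref{sec:ap2}.
\end{proof}

For $\xi\sim\mathcal N(\mathbf 0,R)$, the entries of $\zeta$ and $\xi^\perp$ have bounded variances. Hence $X_k:=\max_l(|\zeta_l|+|\xi^\perp_l|)/\br l$ satisfies
\begin{equation}
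\EE X_k^2\lesssim\sum\nolimits_l\br l^{-2}\lesssim1.
\label{eqn:X}
\end{equation}

Lemma~\ref{lm:2} also describes the posterior, through a familiar sampling identity. Fix $\eta$ and draw $\tilde\theta\sim\mathcal N(\mathbf 0,S)$ and $\tilde\xi\sim\mathcal N(\mathbf 0,R)$ independently. Then $\tilde e=\Gamma\tilde\xi-\Gamma S^{-1}\tilde\theta$ has the law $\mathcal N(\mathbf 0,\Gamma)$. Each $\tilde\theta_l/d_l$ is standard normal, so as in \eqref{eqn:X} the lemma applies with $\EE X^2\lesssim1$. With $\tilde\zeta=J\tilde\xi$, this gives
\begin{gather}
\EE\norm{\tilde e-\tilde\zeta}_1^2\lesssim1,\label{eqn:p1}\\
\sqrt{\Gamma_{l,l}}=\begin{cases}\sqrt{J_{l,l}}+O(\gamma^{k-l}+\epsilon_N),&l<k,\\ d_l\,(1+O(\gamma^{l-k})),&l\geq k.\end{cases}\label{eqn:p2}
\end{gather}
Also, $\Gamma\preccurlyeq R^{-1}$, $\Gamma\preccurlyeq S$, and $\Gamma_{l,l}\geq1/(R+S^{-1})_{l,l}$ imply
\begin{equation}
\Gamma_{l,l}\asymp\min(1,s_l).
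\label{eqn:p3}
\end{equation}

For $g\in\mathcal R$, the hyperparameters can be located precisely. Introduce the local coordinates $(\alpha,\beta)$ by
\begin{equation}
c=L^{2m}\ee^\alpha,\qquad a=\rho\,\ee^{\beta/(2L)}.
\label{eqn:loc}
\end{equation}
Let $\psi_m(x)$, $x\geq0$, be the function proportional to $x^{2m}\ee^{-\beta_mx}$ whose restriction to $[0,1]$ is a probability density with mean $1/2$. This determines $\beta_m$, because the mean decreases from 1 to 0 as the exponent runs through $\mathbb R$. In particular, $\beta_0=0$ and $\psi_0=1$. Define
\begin{equation}
V=\sum_j\frac{|b_j|^2}{f_\rho(\omega_j)},\qquad \ee^{\alpha_*}=V\int_0^1x^{2m}\ee^{-\beta_mx}\,\text dx.
\end{equation}

\begin{lm}
Let $g\in\mathcal R$. For every neighborhood $U$ of $(\alpha_*,\beta_m)$, there are $h>0$ and a neighborhood $U'$ of the same point such that, with probability tending to one, $F\geq\min F+2hL$ outside $U$ and $F\leq\min F+hL$ on $U'$. In particular, $(\hat\alpha,\hat\beta)\to(\alpha_*,\beta_m)$ in probability.
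\label{lm:3}
\end{lm}
\begin{proof}
See Appendix~\ref{sec:ap3}.
\end{proof}

On a compact set of $(\alpha,\beta)$, \eqref{eqn:pf} and \eqref{eqn:L} give $s_L\asymp1$, $|\theta_l|\lesssim d_l$ for $l<L$, and $|\theta_l|\lesssim\rho^{(l-L)/2}$ for $l\geq L$. So Lemma~\ref{lm:2} applies on the whole set with
\begin{equation}
k=L,\qquad X=C+X_L=O_P(1).
\label{eqn:kL}
\end{equation}
By Lemma~\ref{lm:3}, it applies in this way at $\hat\eta$ with probability tending to one, and the vector $\zeta$ does not depend on $\hat\eta$. Moreover, at $\hat\eta$,
\begin{equation}
\frac{g_l^2}{\hat c\,\hat a^{2l}}=\psi_m\Big(\frac{l+1}L\Big)\frac{(A_l+o(1))^2}V\,\ee^{o_P(1)(1+l/L)},
\label{eqn:ratio}
\end{equation}
where $o(1)$ is the term in \eqref{eqn:pf} and $o_P(1)$ is uniform in $l\geq0$.

\subsection{Frequency-Domain Error Bounds}
The main result states that the norm bounds need no correction.

\begin{thm}
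Let $g\in\mathcal R$. Let $\norm\cdot$ be $\norm\cdot_1$, $\norm\cdot_2$, or $\norm\cdot_{W,\infty}$, where $W$ is either a deterministic weight, possibly depending on $N$, or $W=1/\hat\sigma_G$. Then
\begin{equation}
\PP\left(\norm{\hat g-g}\leq\hat r_\delta\right)\to1-\delta.
\end{equation}
Moreover, uniformly in $\omega$,
\begin{equation}
\hat\sigma_G^2(\omega)=(1+o_P(1))\,\frac LN\,\frac{\sigma^2}{\phi_u(\omega)}.
\label{eqn:var}
\end{equation}
\label{thm:1}
\end{thm}
\begin{proof}
By \eqref{eqn:p1} and Minkowski's inequality,
\begin{equation}
\sqrt N\hat\sigma_G(\omega)/\sigma=(\chi_\omega^*J\chi_\omega)^{1/2}+O_P(1)
\label{eqn:sd}
\end{equation}
uniformly in $\omega$. The leading $L\times L$ block of $R$ is within $L\epsilon_N=o(1)$ in norm of the Toeplitz matrix of $r_u$. So \eqref{eqn:T2} gives $\chi_\omega^*J\chi_\omega=L/\phi_u(\omega)+o(L)$, which proves \eqref{eqn:var}.

Draw $\tilde e$ at $\hat\eta$, with $\tilde\xi$ independent of the data. By \eqref{eqn:ld}, \eqref{eqn:p1}, and \eqref{eqn:kL},
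\begin{equation}
\norm{e-\zeta}_1=O_P(1),\qquad\norm{\tilde e-\tilde\zeta}_1=O_P(1).
\label{eqn:coup}
\end{equation}
For each seminorm, we find a deterministic function $Y$ and numbers $h_N>0$ such that
\begin{gather}
\ln\norm e-\ln Y(\zeta)=o_P(h_N),\label{eqn:A}\\
\sup\nolimits_t\PP\left(|\ln Y(\zeta)-t|\leq h_N\right)\to0.\label{eqn:B}
\end{gather}
The proof of \eqref{eqn:A} applies equally to $(\tilde e,\tilde\zeta)$.

These properties suffice. Let $H$ be the distribution function of $\ln Y(\zeta)$, which is also that of $\ln Y(\tilde\zeta)$ given the data. By \eqref{eqn:A}, \eqref{eqn:B}, and Markov's inequality, the conditional distribution function of $\ln\norm{\tilde e}$ is uniformly within $o_P(1)$ of $H$. The jumps of $H$ tend to zero, so $H(\ln(\sqrt N\hat r_\delta/\sigma))\to1-\delta$ in probability. Likewise, $H(\ln\norm e)=H(\ln Y(\zeta))+o_P(1)$ is asymptotically uniform on $[0,1]$. The claim follows because $H$ is monotone.

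\textit{The $l_1$- and $l_2$-norms.} Take $Y=\norm\cdot$ and $h_N=L^{-3/4}$. The first $L$ entries of $\zeta$ have covariance $\asymp I$. By Anderson's inequality, $1/\norm\zeta_1$ and $1/\norm\zeta_2^2$ are $O_P(1/L)$. Then \eqref{eqn:A} follows from \eqref{eqn:coup} and
$$\left|\norm e_2^2-\norm\zeta_2^2\right|\leq2\norm\zeta_\infty\norm{e-\zeta}_1+\norm{e-\zeta}_1^2=O_P(\sqrt{\ln L}).$$
In polar coordinates, $\ln\norm\zeta$ is the sum of two independent variables. One of them is the logarithm of a chi variable with $L$ degrees of freedom, whose density is $O(\sqrt L)$. This gives \eqref{eqn:B}.

\textit{Deterministic weights.} Normalize $\sup W=1$. Divide $[0,\pi]$ into $L^2$ equal intervals, with midpoints $\varpi_i$ and suprema $W_i$ of $W$. Take $h_N=L^{-1/4}$ and
\begin{equation}
Y(\zeta)=\max_{i,\ 0\leq j<2L}W_i\,\text{Re}\big(\ee^{\ii\pi j/L}\chi_{\varpi_i}^*\zeta\big).
\label{eqn:Y}
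\end{equation}
The derivative of $\chi_\omega^*\zeta$ is bounded by $L\norm\zeta_1$, so
\begin{equation}
\left|Y(\zeta)-\norm\zeta_{W,\infty}\right|\lesssim\norm\zeta_1/L=O_P(1).
\label{eqn:disc}
\end{equation}
The $2L^3$ Gaussian variables in \eqref{eqn:Y} occur with both signs. One of them has variance $\gtrsim L$, since $\max_iW_i=1$. Hence $1/Y(\zeta)=O_P(L^{-1/2})$. As $\norm\cdot_{W,\infty}\leq\norm\cdot_1$, \eqref{eqn:A} follows from \eqref{eqn:coup}.

For \eqref{eqn:B}, we use Nazarov's inequality \cite{CCK17}: if $x\in\mathbb R^p$ is centered Gaussian with unit variances, then, for all $y\in\mathbb R^p$ and $h>0$,
$$\PP(x\leq y+h)-\PP(x\leq y)\leq h\,(\sqrt{2\ln p}+2),$$
where the inequalities between vectors are element-wise. Fix $t>0$. The probability that some variable in \eqref{eqn:Y} with standard deviation below $t/(3\sqrt{\ln L})$ exceeds $t$ is at most $2L^{-3/2}$. Standardizing the other variables and applying Nazarov's inequality gives
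$$\PP\big(t<Y(\zeta)\leq t\ee^{3h_N}\big)\lesssim L^{-3/2}+h_N\ln L\to0$$
uniformly in $t$, which is \eqref{eqn:B}.

\textit{The weight $1/\hat\sigma_G$.} By \eqref{eqn:sd}, this weight equals a deterministic one times $1+O_P(L^{-1/2})$, uniformly in $\omega$. Such a factor does not affect \eqref{eqn:A}.
\end{proof}

\begin{rmk}
Equation \eqref{eqn:var} is the variance formula of \cite{LY85} with the oracle order $L$ in place of $n$, although $n$ may be as large as $N^{1-\nu}$. Theorem~\ref{thm:1} also justifies robust design from the plug-in posterior. Suppose a controller is computed from the same data and meets a specification for all plants satisfying \eqref{eqn:nb}. Then it meets the specification for the true plant with probability at least $1-\delta-o(1)$.
\end{rmk}

No finite $\mathcal H_\infty$ bound can be valid uniformly over $\mathcal R$. For fixed $N$, adding $\varepsilon(1-\varepsilon^2)^l$ to $g_l$ changes the law of the data by $O(\varepsilon)$ and the static gain by $1/\varepsilon$. Over $\mathcal G$, however, uniform validity costs an arbitrarily small factor, and rationality is not needed.

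\begin{thm}
Fix a class $\mathcal G$, a continuous weight $W$, and $\varepsilon>0$. Then
\begin{equation}
\inf_{g\in\mathcal G}\PP\left(\norm{\hat g-g}_{W,\infty}\leq(1+\varepsilon)\hat r_\delta\right)\to1.
\end{equation}
Moreover, $\hat r_\delta\asymp\sqrt{\ln N\,\ln\ln N/N}$ with probability tending to one, uniformly on $\mathcal G$.
\label{thm:2}
\end{thm}
\begin{proof}
We work on the event of Lemma~\ref{lm:1}. The events below involve only $\xi$, so all estimates are uniform in $g$. The cutoff $\hat k=k(\hat\eta)$ lies in $\mathcal I=[\ell/C,C\ell]$, and $s_{\hat k}\asymp1$. By \eqref{eqn:glob}, $|\theta_l|\lesssim\sqrt\ell\,d_l$ for $l<\hat k$ and $N\bar g_{\hat k}^2\lesssim\ell$. Then \eqref{eqn:G} gives $|\theta_l|\lesssim\sqrt\ell\,\bar\rho^{\,l-\hat k}$ for $l\geq\hat k$. By \eqref{eqn:X}, $\EE\max_{k\in\mathcal I}X_k^2\lesssim\ell$. Lemma~\ref{lm:2} thus yields
\begin{equation}
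\norm{e-\zeta^{(\hat k)}}_1=O_P(\sqrt\ell).
\label{eqn:u1}
\end{equation}

Let $\bar r_k=\EE\norm{\zeta^{(k)}}_{W,\infty}$. Then $\bar r_k\asymp\sqrt{\ell\ln\ell}$ on $\mathcal I$. The upper bound follows from \eqref{eqn:Y} and \eqref{eqn:disc} with $k$ in place of $L$. For the lower bound, Anderson's inequality reduces the problem to white $\zeta^{(k)}$. Its transforms at the frequencies $2\pi j/k\in(0,\pi)$ are independent, and $W\geq\frac12\max W$ at a fixed fraction of them.

The variable $\norm{\zeta^{(k)}}_{W,\infty}$ is an $O(\sqrt\ell)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration \cite{LT91}, for each $\varepsilon'>0$,
\begin{equation}
\max_{k\in\mathcal I}\PP\left(\big|\norm{\zeta^{(k)}}_{W,\infty}-\bar r_k\big|>\varepsilon'\bar r_k\right)\to0.
\label{eqn:u2}
\end{equation}
Given the data, $\hat k$ is fixed. So \eqref{eqn:p1} and \eqref{eqn:u2} give $\sqrt N\hat r_\delta/\sigma=(1+o(1))\,\bar r_{\hat k}$, which proves the second claim.

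It remains to handle the dependence between $\hat k$ and $\xi$. Since $J_kRJ_{k'}=J_k$ for $k\leq k'$, the sequence $\zeta^{(k)}$ has independent symmetric increments. L\'evy's inequality \cite{LT91} gives
$$\PP\Big(\max_{k\leq k'}\norm{\zeta^{(k)}}_{W,\infty}>t\Big)\leq2\,\PP\big(\norm{\zeta^{(k')}}_{W,\infty}>t\big).$$
Divide $\mathcal I$ into a bounded number of groups, in each of which $\bar r_k$ varies by a factor of at most $1+\varepsilon'$. Apply the last inequality and \eqref{eqn:u2} to the largest index of each group. With probability tending to one, $\norm{\zeta^{(k)}}_{W,\infty}\leq(1+\varepsilon')^2\bar r_k$ for all $k\in\mathcal I$. Since $\sqrt\ell=o(\bar r_k)$, \eqref{eqn:u1} completes the proof when $(1+\varepsilon')^2<1+\varepsilon$.
\end{proof}

\subsection{Element-Wise Error Bounds}
We now turn to \eqref{eqn:ewb}. Define the standardized error and a deterministic sequence by
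\begin{equation}
Z_l=\frac{\hat g_l-g_l}{\sqrt{\Sigma_{l,l}(\hat\eta)}},\qquad\Theta_l=\psi_m\Big(\frac lL\Big)\frac{A_l^2}V.
\end{equation}
A sequence of lags $l=l_N$ is called \textit{early} if $L-l\to\infty$. It is called \textit{late} if $l-L\to\infty$ and $l=O(L)$.

\begin{thm}
Let $g\in\mathcal R$. At early lags, $Z_l$ converges in distribution to $\mathcal N(0,1)$. At late lags,
\begin{equation}
Z_l^2=\Theta_l+o_P(1).
\end{equation}
Hence the coverage of \eqref{eqn:ewb} tends to $1-\delta$ at early lags. At late lags, it tends to zero if $\liminf\Theta_l>\mu_\delta^2$ and to one if $\limsup\Theta_l<\mu_\delta^2$.
\label{thm:3}
\end{thm}
\begin{proof}
We have $Z_l=e_l/\sqrt{\Gamma_{l,l}}$, and Lemma~\ref{lm:2} applies with \eqref{eqn:kL}. At early lags, $J_{l,l}\asymp1$, so \eqref{eqn:lc} and \eqref{eqn:p2} give $Z_l=\zeta_l/\sqrt{J_{l,l}}+o_P(1)$. The leading term is standard normal. At late lags, \eqref{eqn:lb} and \eqref{eqn:p2} give $Z_l=-(1+o_P(1))\,\theta_l/d_l+o_P(1)$. The ratio $\theta_l^2/d_l^2$ is given by \eqref{eqn:ratio}.
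\end{proof}

Suppose the dominant poles are one simple real pole or one simple complex pair, and write $p=\rho\ee^{\ii\omega}$ for such a pole. Then, respectively,
\begin{equation}
\Theta_l=f_\rho(\omega)\quad\text{or}\quad\Theta_l=2f_\rho(\omega)\cos^2(\omega l+\arg b_1).
\label{eqn:theta}
\end{equation}
For the TC kernel, $f_\rho(\omega)=(1-|p|^2)/|1-p|^2$, and
\begin{equation}
f_\rho(\omega)>t\iff\Big|p-\frac t{1+t}\Big|<\frac1{1+t}.
\label{eqn:horo}
\end{equation}
The critical poles therefore fill a disc tangent to the unit circle at 1, with $t=\mu_\delta^2$ for a real pole and $t=\mu_\delta^2/2$ for a pair. In the latter case, the failure occurs at lags close enough to the peaks of the cosine. For TC and SS, $f_\rho(0)\to\infty$ as $\rho\to1$, so no constant in place of $\mu_\delta$ works for all first-order systems.

One might hope to repair this through the posterior distribution of the hyperparameters. Following the minimax construction in \cite{YS23}, fix $\delta'\in(0,1)$ and let $\sigma_l^2$ be the infimum of $\max_{\eta\in\mathcal B}\Sigma_{l,l}(\eta)$ over the rectangles $\mathcal B$ with posterior probability at least $1-\delta'$.

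\begin{cor}
Let $g\in\mathcal R$ have simple dominant poles. Let the hyperprior be a probability density that is continuous and positive at $(c,a)=(V,\rho)$. At late lags, $\sigma_l^2/\Sigma_{l,l}(\hat\eta)\to1$ in probability, and the equal-tailed, fully Bayesian $(1-\delta)$-interval for $g_l$ has the endpoints $\hat g_l\pm(\mu_\delta+o_P(1))\sqrt{\Sigma_{l,l}(\hat\eta)}$. Thus this interval and $\hat g_l\pm\mu_\delta\sigma_l$ both obey the zero-one law of Theorem~\ref{thm:3}.
\label{cor:1}
\end{cor}
\begin{proof}
Let $U$ be the square of side $\varepsilon$ centered at $(\alpha_*,0)$, which is a rectangle in $\eta$. The set $U'$ of Lemma~\ref{lm:3} has prior probability $\gtrsim1/L$. So, with probability tending to one, the posterior probability outside $U$ is at most $CL\ee^{-hL/2}\to0$. Then $U$ is a feasible rectangle, and every feasible rectangle meets $U$. By \eqref{eqn:p2} and \eqref{eqn:lb}, uniformly in $\eta\in U$,
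$$\frac{\Sigma_{l,l}(\eta)}{\Sigma_{l,l}(\hat\eta)}=1+O(\varepsilon)+o_P(1),\qquad\frac{\hat g_l(\eta)}{\sqrt{\Sigma_{l,l}(\hat\eta)}}=o_P(1).$$
Letting $\varepsilon\to0$ proves the claim on $\sigma_l$. It also shows that the posterior of $g_l/\sqrt{\Sigma_{l,l}(\hat\eta)}$, a Gaussian mixture over $\eta$, tends to $\mathcal N(0,1)$ in total variation. Its quantiles therefore converge.
\end{proof}

\begin{rmk}
The marginal likelihood fits the spectral density of the prior at the pole angles, whereas \eqref{eqn:ewb} uses the prior variance, which is the average of that density. This mismatch is the factor $f_\rho(\omega)$ in \eqref{eqn:theta}. It concerns coefficients below the noise level, which is why it does not affect Theorem~\ref{thm:1}.
\end{rmk}

\subsection{Correcting the Element-Wise Bounds}
The size of the mismatch can be measured at the early lags. Fix $\varepsilon>0$ and define, at $\hat\eta$,
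\begin{gather}
\hat\kappa=\max_{j<n}\frac{|\hat g_j|}{\sqrt{K_{j,j}}},\qquad E_j=\hat\kappa\sqrt{\hat c}\,\hat a^j(1+\varepsilon)^{1+j/\ell},\\
\Delta_l=\sum\nolimits_{j<n}\left|(\Sigma K^{-1})_{l,j}\right|E_j.
\end{gather}
The term $\Delta_l$ is the largest regularization bias under the envelope $E$. Adding a worst-case bias to an interval is a classical device \cite{D94}. Here the envelope is obtained from the data.

\begin{thm}
Let $g\in\mathcal R$. Then $\PP(|g_j|\leq E_j\text{ for all }j\geq0)\to1$ and
\begin{equation*}
\liminf_{N\to\infty}\,\min_{l<n}\,\PP\Big(|\hat g_l-g_l|\leq\mu_\delta\sqrt{\Sigma_{l,l}(\hat\eta)}+\Delta_l\Big)\geq1-\delta.
\end{equation*}
The ratio $\Delta_l/\sqrt{\Sigma_{l,l}(\hat\eta)}$ is $o_P(1)$ at early lags and $O_P(1)$ whenever $l=O(L)$.
\label{thm:4}
\end{thm}
\begin{proof}
\textit{Envelope.} The function $\psi_m$ attains its maximum over $[0,\infty)$ at some $x_0\in(0,1)$. This is clear for $m=0$. For $m\geq1$, $\psi_m$ is log-concave and cannot increase throughout $[0,1]$, since its mean there is $1/2$. Fix $x_1\in(x_0,1)$ and let $\kappa_*^2=\psi_m(x_0)\sup_jA_j^2/V$.

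By \eqref{eqn:lc}, $\max_{j\leq x_1L}|e_j|/d_j=o_P(1)$. Being almost periodic, $|A_j|$ comes arbitrarily close to its supremum in every sufficiently long window. Applying \eqref{eqn:ratio} near $j=x_0L$ gives
$$\hat\kappa\geq\max_{j\leq x_1L}|\theta_j|/d_j-o_P(1)\geq\kappa_*-o_P(1).$$
Since $\kappa_*>0$, this proves the envelope for $j\leq x_1L$. For $j>x_1L$, \eqref{eqn:ratio} bounds $|g_j|/(\sqrt{\hat c}\,\hat a^j)$ by $(\kappa_*+o(1))\ee^{o_P(1)(1+j/L)}$. As $L\asymp\ell$, the envelope holds for these $j$ as well.

\textit{Width.} By \eqref{eqn:la}, $\norm{D^{-1}(\hat\theta-\theta^--\zeta)}_2\lesssim X$, so $\hat\kappa=O_P(1)$. The number $\sqrt N\Delta_l/\sigma$ is the value of $|e_l|$ in \eqref{eqn:e} for $\xi=\mathbf 0$ and $\theta_j=\pm\sqrt NE_j/\sigma$, with suitable signs. Lemma~\ref{lm:2} applies to these vectors with $X\lesssim\hat\kappa$. The claims follow from \eqref{eqn:lb}, \eqref{eqn:lc}, and \eqref{eqn:p3}.

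\textit{Coverage.} When the envelope holds, $|(\Gamma S^{-1}\theta)_l|\leq\sqrt N\Delta_l/\sigma$. By \eqref{eqn:e}, it suffices to show that, for every sequence $l=l_N<n$,
\begin{equation}
\liminf\PP\big(|(\Gamma\xi)_l|\leq\mu_\delta\sqrt{\Gamma_{l,l}}\big)\geq1-\delta.
\label{eqn:noise}
\end{equation}
Passing to a subsequence, either $|l-L|\to\infty$ or $l-L$ is bounded. In the first case, apply Lemma~\ref{lm:2} with $\theta=\mathbf 0$, together with \eqref{eqn:p2}. The ratio $(\Gamma\xi)_l/\sqrt{\Gamma_{l,l}}$ is asymptotically standard normal for $l<L$ and is $o_P(1)$ for $l>L$.

In the second case, mark the matrices at $(\alpha_*,\beta_m)$ by a star and let $\Xi=DD_*^{-1}$. From $\Gamma-\Gamma_*=\Gamma S^{-1}(S-S_*)S_*^{-1}\Gamma_*$,
\begin{equation}
((\Gamma-\Gamma_*)\xi)_l=w'^\top(T_{\hat a}\Xi-\Xi^{-1}T_*)\,w,
\label{eqn:pert}
\end{equation}
where $w=D_*S_*^{-1}\Gamma_*\xi$ and $w'=DS^{-1}\Gamma\mathbf 1_l$. Both are instances of the vector $w$ in Appendix~\ref{sec:ap2} with $\theta=\mathbf 0$, the second with $\xi=\mathbf 1_l$ and $X\lesssim1$. By \eqref{eqn:la} and \eqref{eqn:w}, their $l_2$-norms are $O_P(1)$, and their entries at $i\geq L$ are uniformly $O_P(1)\gamma^{i-L}$. Lemma~\ref{lm:3} gives $\Xi_{i,i}=\ee^{o_P(1)(1+i/L)}$ and $\norm{T_{\hat a}-T_*}=o_P(1)$. So \eqref{eqn:pert} is $o_P(1)$. The same argument with $\mathbf 1_l$ in place of $\xi$ gives $\Gamma_{l,l}=(\Gamma_*)_{l,l}+o_P(1)$. Finally, $(\Gamma_*\xi)_l$ is centered Gaussian with variance $(\Gamma_*R\Gamma_*)_{l,l}\leq(\Gamma_*)_{l,l}\asymp1$. This proves \eqref{eqn:noise}.
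\end{proof}

\section{Numerical Examples}
Table~\ref{tab:1} evaluates the limit in Theorem~\ref{thm:3} for several dominant poles. The entries come from the formulas, not from simulation. They are the peak values of $\sqrt{\Theta_l}$ over the late lags, with the cosine in \eqref{eqn:theta} set to one, and should be compared with $\mu_{0.1}=1.645$. For the double pole, $\Theta_l=\psi_1(l/L)f_\rho(0)$, with $\beta_1\approx5.07$ and $\psi_1(1)=3-\beta_1/2\approx0.464$.

\begin{table}[h]
\centering
\caption{Peak limiting value of $|Z_l|$ at late lags}
\label{tab:1}
\begin{tabular}{lccc}
\hline
Dominant poles & DI & TC & SS\\
\hline
$0.3$ & 1.00 & 1.36 & 2.58\\
$0.9$ & 1.00 & 4.36 & 8.71\\
$0.9\,\ee^{\pm0.2\ii}$ & 1.41 & 2.88 & 0.99\\
$0.5\pm0.748\,\ii$ & 1.41 & 0.68 & 0.05\\
$0.9$ (double) & 0.68 & 2.97 & 5.94\\
\hline
\end{tabular}
\end{table}

By \eqref{eqn:horo}, the 90\% TC bound fails at all late lags for a single real pole above $(\mu_{0.1}^2-1)/(\mu_{0.1}^2+1)\approx0.4603$. For the double pole, it fails for $1<l/L<1.35$. The DI bound holds at late lags in all five cases, and the frequency-domain bounds are asymptotically exact in all fifteen.

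The last two rows are the pole configurations simulated in \cite{YS23} with $N=200$. The complex pair is reported there as the less reliable case, which is the reverse of the limiting order for TC and SS. (The gains printed in \cite{YS23} give unit $\mathcal H_2$-norm only if the two denominators are exchanged, so the labels may be interchanged.) Since $L$ grows only logarithmically, we make no claim about the accuracy of the limits at that data length.

\section{Conclusions}
In this work, we have determined when the error bounds of kernel-based identification, with hyperparameters tuned by marginal likelihood, contain a fixed system. For stable rational systems with a nonzero pole, the bounds on the frequency response are asymptotically exact as they stand, and their width is that of a least-squares model of oracle order. A slight enlargement makes the $\mathcal H_\infty$ bound uniformly valid over nonparametric classes. The element-wise bounds can fail with probability tending to one. The cause is the correlation structure of the kernel, and the remedy is a bias term estimated from the early lags.

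The results are asymptotic and assume open-loop data with white Gaussian noise of known variance. Explicit finite-sample constants, closed-loop data, and kernels with a free correlation parameter remain open.

\appendices

\section{Proof of Lemma~\ref{lm:1}}
\label{sec:ap1}
It suffices to consider $c>0$ and $0<a<1$. Indeed, $F$ is continuous on the closed parameter set, and \eqref{eqn:glob} confines the interior points of $\{F<\inf F+\ell\}$ to a compact subset of the interior. This set then contains no boundary point, and the minimum is attained.

\textit{Removing the noise.} We work on the event that $\sum_{l<\min(j,n)}\xi_l^2\leq Cj$ for all $j\geq\ell$. Its probability tends to one, because $R\lesssim I$ and a chi-squared variable with $j$ degrees of freedom exceeds $4j$ with probability at most $\ee^{-j/2}$. Let
$$B=\min_\vartheta\left(\norm{\vartheta-\theta}_R^2+\norm\vartheta_{S^{-1}}^2\right)=\theta^\top(S+R^{-1})^{-1}\theta.$$
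Call $j\geq\ell$ admissible if $j\geq n$, or if $\bar f_as_j\leq1/N$ and $\sum_{l\geq j}\theta_l^2\leq1/N$. The last condition holds for all $j\geq C\ell$. For admissible $j$, split the inner product at $j$ and use $S\preccurlyeq\bar f_aD^2$ to obtain
$$|\xi^\top(\vartheta-\theta)|\lesssim\sqrt j\,\norm{\vartheta-\theta}_R+\sqrt{n/N}\left(\norm\vartheta_{S^{-1}}+1\right).$$
Consequently,
\begin{equation}
\Lambda+\tfrac12B-Cj\leq F\leq\Lambda+\tfrac32B+Cj.
\label{eqn:sand}
\end{equation}
As $\Lambda$ is monotone in $R$ and in $S$,
\begin{equation}
\sum_{l<n}\ln(1+\underline f_as_l/C)\leq\Lambda\leq\sum_{l<n}\ln(1+C\bar f_as_l).
\label{eqn:det}
\end{equation}
Suppose that $a\leq1-1/C$ and $k(\eta)\lesssim\ell$. Then $f_a\asymp1$, $\sum_l\min(1,s_l)\lesssim\ell$, and some $j\lesssim\ell$ is admissible. Moreover,
\begin{equation}
B\asymp\sum_{l<n}\frac{\theta_l^2}{1+s_l},\qquad\Lambda=\sum_{l<n}\ln(1+s_l)+O(\ell).
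\label{eqn:BL}
\end{equation}
With \eqref{eqn:sand}, this proves the last claim of the lemma. Evaluating $F$ at $(c,a)=(1,\bar\rho^{1/2})$ shows that $\inf F\leq C\ell^2$.

\textit{The decay rate and the cutoff.} Let $F(\eta)<\inf F+\ell$. Taking $j=n$ in \eqref{eqn:sand} gives $\Lambda+B\lesssim n+\ell^2$. Put $\underline s=\underline f_as_0$ and $h_l=\mathbf 1_l-2\cdot\mathbf 1_{l+1}+\mathbf 1_{l+2}$. By \eqref{eqn:f},
$$h_l^\top Sh_l=\frac{s_l}{2\pi}\int_{-\pi}^\pi|1-a\ee^{\ii\omega}|^4f_a(\omega)\,\text d\omega\lesssim\underline s.$$
The Cauchy--Schwarz inequality gives $(h_l^\top\theta)^2\lesssim B(1+\underline s)$. The set $\mathcal G$ is compact in $l_2$ and excludes zero, which is the only sequence in $l_2$ whose second differences all vanish. Hence $\max_{l\leq C}(h_l^\top\theta)^2\gtrsim N$ uniformly on $\mathcal G$. It follows that $\underline s\geq N^{\nu/2}$.

Let $\tau=\ln\underline s/(2\ln(1/a))$, so that $\underline f_as_l=\underline s^{\,1-l/\tau}$. The terms with $l\leq\tau/2$ in \eqref{eqn:det} give
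\begin{equation}
\Lambda\gtrsim\min(n,\tau)\ln\underline s\gtrsim\min(n,\tau)\,\ell.
\label{eqn:low}
\end{equation}
Since $n+\ell^2=o(n\ell)$, we have $\tau<n$. So $1-a\gtrsim1/n$, and $\bar f_a\lesssim n^4\underline f_a$ by \eqref{eqn:f}. As $\underline s\geq N^{\nu/2}$, some $j\lesssim\tau+\ell$ is now admissible, and \eqref{eqn:sand} gives $\Lambda+B\lesssim\ell^2+\tau$. Comparing this with \eqref{eqn:low} yields
$$\tau\lesssim\ell,\qquad\Lambda+B\lesssim\ell^2,\qquad\ln(1/a)\gtrsim1.$$
Thus $k=k(\eta)=\tau+O(1)$ and \eqref{eqn:BL} applies. By \eqref{eqn:G},
$$N\underline\rho^{\,2k}\lesssim N\bar g_k^2\lesssim B+1\lesssim\ell^2,$$
so $k\asymp\tau\asymp\ell$. Finally, \eqref{eqn:low} gives $\ln(1/a)\lesssim\Lambda/\tau^2\lesssim1$.

\textit{The bias.} Compare $\eta$ with $\eta'=(tc,a)$ for a constant $t>1$. Split the sum in \eqref{eqn:BL} at $k+i$, where $i\geq0$. For $l<k+i$, we have $s_l\geq a^{2i}$, so $(1+s_l)/(1+ts_l)\leq2a^{-2i}/t$. For the other lags, use $\bar g_{k+i}\leq M\bar\rho^{\,i}\bar g_k$. This gives
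$$B(\eta')\leq C\left(a^{-2i}/t+\bar\rho^{\,2i}\right)(B(\eta)+1),$$
with $C$ independent of $i$ and $t$. Choose $i$ and then $t$ so that $B(\eta')\leq(B(\eta)+1)/6$. By \eqref{eqn:BL}, $\Lambda(\eta')=\Lambda(\eta)+O(\ell)$. Now $F(\eta)<F(\eta')+\ell$ and \eqref{eqn:sand} give $B(\eta)/2\leq B(\eta)/4+C\ell$. This proves \eqref{eqn:glob}.

\section{Proof of Lemma~\ref{lm:2}}
\label{sec:ap2}
Write $T=T_a$ and $\theta^\circ=\theta^-+\zeta$. Note that $d_l\asymp a^{l-k}$, and that $\norm{\mathbf 1_l}_\Gamma\lesssim\min(1,d_l)$ because $\Gamma\preccurlyeq R^{-1}$ and $\Gamma\preccurlyeq S$. From \eqref{eqn:e},
$$\Gamma^{-1}(\hat\theta-\theta^\circ)=\xi^\perp+R\theta^+-D^{-1}w^\circ,\quad w^\circ=T^{-1}D^{-1}\theta^\circ.$$
The left side of \eqref{eqn:la} is the $\Gamma$-norm of this vector. The entries of $D^{-1}\theta^\circ$ are $O(X\br l)$ for $l<k$ and zero otherwise. By \eqref{eqn:T1}, $|w_l^\circ|\lesssim X\br l$ for $l<k$ and $|w_l^\circ|\lesssim X\gamma^{l-k}$ for $l\geq k$. Therefore,
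\begin{align*}
\norm{\xi^\perp}_\Gamma&\lesssim\sum\nolimits_{l\geq k}X\br ld_l\lesssim X,\\
\norm{R\theta^+}_\Gamma&\leq\norm{\theta^+}_R\lesssim X,\\
\norm{D^{-1}w^\circ}_\Gamma&\lesssim\sum\nolimits_l|w_l^\circ|\min(1/d_l,1)\lesssim X.
\end{align*}
This proves \eqref{eqn:la}.

Let $z=e-\zeta=\hat\theta-\theta^\circ-\theta^+$ and $w=T^{-1}D^{-1}\hat\theta=DS^{-1}\hat\theta$. By \eqref{eqn:la}, $\norm z_2\lesssim X$ and $\norm{w-w^\circ}_2\lesssim X$. The normal equations read
\begin{equation}
D^{-1}w=\xi^\perp-Rz.
\label{eqn:normal}
\end{equation}
Using the bound on $w^\circ$ for $l<k$ and \eqref{eqn:normal} for $l\geq k$, we get
\begin{equation}
|w_l|\lesssim X\br l\min(1,d_l).
\label{eqn:w}
\end{equation}
Since $\hat\theta_l=d_l(Tw)_l$ and $|T_{i,j}|\lesssim\gamma^{|i-j|}$, \eqref{eqn:lb} follows. In particular, $|z_l|\lesssim X\gamma^{l-k}$ for $l\geq k$.

Let $T_u$ be the $k\times k$ Toeplitz matrix of $r_u$, and let $z^-$ hold the first $k$ entries of $z$. In the first $k$ rows of \eqref{eqn:normal}, $\xi^\perp$ vanishes. Replacing $R_{l,j}$ by $r_u(l-j)+O(\epsilon_N)$ in these rows gives
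$$|(T_uz^-)_l|\lesssim X\gamma^{k-l}+\epsilon_N\left(X+\norm{z^-}_1\right),\quad l<k.$$
By \eqref{eqn:T1}, $|z_l|$ obeys a bound of the same form. Summing over $l<k$ and using $k\epsilon_N\to0$ gives $\norm{z^-}_1\lesssim X$. This proves \eqref{eqn:lc} and \eqref{eqn:ld}.

\section{Proof of Lemma~\ref{lm:3}}
\label{sec:ap3}
\textit{Compactness.} We work on the event of Lemma~\ref{lm:1}. Let $s_l^0\asymp\rho^{2(l-L)}$ be the prior variances at $\alpha=\beta=0$, so that $s_l=s_l^0\ee^{\alpha+\beta l/L}$. The point $\alpha=\beta=0$ satisfies \eqref{eqn:glob}. If $F(\eta)<\min F+\ell$, the last claim of Lemma~\ref{lm:1} gives
$$\sum_{l\leq L}\ln s_l\leq\sum_{l<n}\ln(1+s_l^0)+CL\leq\sum_{l\leq L}\ln s_l^0+CL.$$
Hence $\alpha+\beta/2\leq C$.

Next, let $l/L$ range over $[1/8,1/4]$ or over $[3/4,7/8]$. On each range, $1/s_l^0\to0$ uniformly, and $\sum\theta_l^2/s_l^0\gtrsim L$ by \eqref{eqn:pf}. On the other hand, \eqref{eqn:glob} gives
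$$\sum\frac{\theta_l^2/s_l^0}{1/s_l^0+\ee^{\alpha+\beta l/L}}\lesssim L.$$
So each of the two intervals contains a point $x$ with $\alpha+\beta x\geq-C$. Together with $\alpha+\beta/2\leq C$, this confines $(\alpha,\beta)$ to a fixed compact set. The expansions below are uniform on compact sets.

\textit{The determinant.} We have $f_a/f_\rho=1+O(1/L)$. The derivative of $\Lambda$ with respect to $\ln c$ is $\text{tr}(\Gamma R)\lesssim L$. By monotonicity, replacing $T_a$ by $T_\rho$ thus changes $\Lambda$ by $O(1)$. With $T_\rho$ held fixed, $\partial\Lambda/\partial\ln s_l=(\Gamma R)_{l,l}$. By the Cauchy--Schwarz inequality in the $\Gamma$-norm,
$$|(\Gamma R)_{l,l}|\lesssim d_l,\qquad|1-(\Gamma R)_{l,l}|=|(\Gamma S^{-1})_{l,l}|\lesssim1/d_l.$$
So $(\Gamma R)_{l,l}$ differs from the indicator of $l<L$ by $O(\gamma^{|l-L|})$. Integrating along the segment from $(0,0)$ to $(\alpha,\beta)$ gives
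\begin{equation}
\Lambda(\alpha,\beta)=\Lambda(0,0)+L(\alpha+\beta/2)+O(1).
\label{eqn:Lam}
\end{equation}

\textit{The quadratic term.} Apply Lemma~\ref{lm:2} with \eqref{eqn:kL}. By \eqref{eqn:la},
$$Q(\theta^\circ)-\min Q=\norm{\hat\theta-\theta^\circ}_{\Gamma^{-1}}^2=O_P(1).$$
The only term of $Q(\theta^\circ)$ that depends on $\eta$ is $\norm{\theta^-+\zeta}_{S^{-1}}^2$, and $\norm\zeta_{S^{-1}}\lesssim\norm{D^{-1}\zeta}_2=O_P(1)$.

Let $\varphi(x)=x^m\ee^{-(\alpha+\beta x)/2}$, and let $h^{(j)}$ be the vector in \eqref{eqn:T2} with frequency $\omega_j$. By \eqref{eqn:pf}, $D^{-1}\theta^-$ is within $o(\sqrt L)$ of $\sum_jb_jh^{(j)}$ in $l_2$. Summation by parts shows that distinct $h^{(j)}$ have inner products of order $O(1)$. Hence \eqref{eqn:T2} gives
\begin{equation}
\norm{\theta^-}_{S^{-1}}^2=LV\int_0^1\varphi(x)^2\,\text dx+o(L).
\label{eqn:quad}
\end{equation}

\textit{The limit.} By \eqref{eqn:Lam} and \eqref{eqn:quad}, after subtracting a term free of $\eta$, $F/L$ converges in probability, uniformly on compact sets, to
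$$\alpha+\frac\beta2+V\int_0^1x^{2m}\ee^{-\alpha-\beta x}\,\text dx.$$
This function is strictly convex, and its gradient vanishes at $(\alpha_*,\beta_m)$. Outside the compact set found above, $F\geq\min F+\ell$, and $\ell\asymp L$. The lemma follows.

\end{document}
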